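\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbf{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}

\title{Limits of Successive Refinement for an $\varepsilon$-Insensitive Distortion Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the absolute error, the Laplacian source has a layered description that is optimal at every distortion level. We ask how many optimal layers are possible when the absolute error is replaced by the $\eps$-insensitive loss with $\eps>0$. For every real memoryless source with finite mean whose support is an interval, we prove that there are at most two optimal layers of positive rate. For the same sources, each positive distortion level can be reached without rate loss from at most countably many coarser levels of positive rate, so that even two layers fail for almost every pair of levels. We then construct sources with positive continuous densities that do have two optimal layers. Finally, we bound the rate loss from below. For the Laplacian and Gaussian sources, the loss does not vanish when $\eps$ and the two distortion levels tend to zero in proportion.
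\end{abstract}

\section{Introduction}
A layered source code allows the decoder to stop at a coarse reconstruction or to read on for a finer one. The source is successively refinable between two distortion levels if the code can attain the rate-distortion function $R(D)$ at both. Koshelev \cite{Koshelev} and Equitz and Cover \cite{EC} related this property to a Markov condition on the optimal reproductions, and the whole region of achievable rates is known \cite{Rimoldi,Effros,KT}. Refinement is free of loss at all levels for the Gaussian source under the squared error and for the Laplacian source under the absolute error \cite{EC}. Under these two measures, it is free of loss wherever the Shannon lower bound (SLB) is tight \cite{TR}. Failure has been shown for particular sources, including a ternary source \cite{EC}, symmetric Gaussian mixtures \cite{CB} and Gaussian vectors under componentwise constraints \cite{NTGE}. Lastras and Berger proved that under the squared error the loss need not exceed half a bit at either level \cite{LB}.

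In this paper, we ask how many optimal layers a source can have under the $\eps$-insensitive loss of support vector regression \cite{Vapnik}. Watanabe \cite{Watanabe} studied this loss as a distortion measure for a single layer. He derived its SLB, factorized the associated noise density, and proved that the Laplacian and Gaussian sources do not attain the bound. His factorization is our starting point. We consider an arbitrary source with finite mean whose support is an interval, and distortion levels of positive rate. We prove that refinement without loss forces the coarse reproduction to be discrete and the support of the fine reproduction to contain an interval. A middle layer would need both properties, so three optimal layers are impossible, however small $\eps>0$ is (Theorem~\ref{thm:three}). We next show that each positive fine level has at most countably many coarse partners (Theorem~\ref{thm:count}). In contrast to the earlier counterexamples, these results cover all such sources at once and require no evaluation of $R(D)$. We then construct sources with two optimal layers, so the number two is exact (Theorem~\ref{thm:example}). Lastly, we give an explicit lower bound on the rate loss for sources with finite differential entropy and evaluate it for the Laplacian and Gaussian sources (Theorem~\ref{thm:loss}).

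\section{Successive Refinement for the $\eps$-Insensitive Distortion Measure}
\label{sec:general}
\subsection{Rate-Distortion Function and Successive Refinement}
Fix $\eps>0$ and let $\rho(z)=\max\{|z|-\eps,0\}$. Let $X$ be a real random variable with law $P$ and $E|X|<\infty$. Rates are measured in nats. The rate-distortion function of the i.i.d.\ source with law $P$ is
\begin{equation}
R(D)=\inf\{I(X;Y): E\rho(X-Y)\le D\},\qquad D\ge 0. \label{eq:RD}
\end{equation}
It is convex and nonincreasing, and it is finite because a uniform quantization of $X$ has finite entropy. It is positive exactly for $D<D_{\max}=\inf_y E\rho(X-y)$.

For $0\le D_2<D_1<D_{\max}$, we call the pair $(D_1,D_2)$ \emph{refinable} if there are $Y_1$ and $Y_2$ with
\begin{equation}
E\rho(X-Y_i)\le D_i\ \ (i=1,2),\qquad I(X;Y_1)\le R(D_1),\qquad I(X;Y_1,Y_2)\le R(D_2). \label{eq:SR}
\end{equation}
This is the usual single-letter condition for two optimal layers \cite{Rimoldi,Effros,KT}. For a code with more optimal layers, every pair of its levels is refinable.

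A distortion constraint bounds $E|Y|$, and mutual information and average distortion are lower semicontinuous under weak convergence. By tightness, the infimum in Eq.~\eqref{eq:RD} is therefore attained. Since $R$ is continuous on $(0,\infty)$, the same argument shows that the refinable pairs form a relatively closed subset of $\{0<D_2<D_1<D_{\max}\}$.

\medskip
\noindent\emph{In the rest of this section, the support of $P$ is an interval $J$, bounded or not.}
\medskip

No density is assumed. Some condition on the support is necessary. For a source on two points $\pm a$ with $a>\eps$, the reproductions can be restricted to $\pm(a-\eps)$. This gives a Hamming problem, for which every pair is refinable \cite{EC}.

\subsection{Kernel of the $\eps$-Insensitive Loss}
For $0<s<\infty$, define
\[
k_s=e^{-s\rho},\qquad k_\infty=1_{[-\eps,\eps]},\qquad e_s(x)=e^{-s|x|},\qquad m_s=\delta_{-\eps}+\delta_{\eps}+sk_\infty .
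\]
Our $s$ is the absolute value of the slope parameter in \cite{Watanabe}. For $0<s\le\infty$, let $C_s=\int k_s=2\eps+2/s$ and $g_s=k_s/C_s$. For finite $s$, direct calculation gives
\begin{equation}
2k_s=m_s*e_s,\qquad s^2e_s-e_s''=2s\delta_0 . \label{eq:factor}
\end{equation}
The first identity is the factorization found in \cite{Watanabe}.

For $0<t<\infty$ and a locally bounded real function $u$, put
\[
\mathcal E(x)=\int_{x-\eps}^{x+\eps}u^2+\frac t2\Big(\int_{x-\eps}^{x+\eps}u\Big)^2 .
\]
This function is locally Lipschitz, and almost everywhere
\begin{equation}
\mathcal E'(x)=\{u(x+\eps)-u(x-\eps)\}\,(m_t*u)(x). \label{eq:energy}
\end{equation}
Thus $\mathcal E$ is constant on any interval where $m_t*u=0$.

Suppose that $\mu$ is a finite signed measure and $k_t*\mu=0$ a.e.\ on $(-\infty,c-\eps)$. If $t<\infty$, take $u=e_t*\mu$, which tends to zero at $-\infty$. Then $\mathcal E=0$ on $(-\infty,c-\eps]$, so $u=0$ on $(-\infty,c]$, and $\mu=(t^2u-u'')/(2t)$ vanishes on $(-\infty,c)$. If $t=\infty$, the distribution function of $\mu$ has period $2\eps$ on $(-\infty,c)$ and tends to zero at $-\infty$, so it vanishes there. This proves the following lemma.

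\begin{lemma}\label{lem:supp}
Let $0<t\le\infty$ and let $\mu$ be a finite signed measure. If $k_t*\mu=0$ a.e.\ on $(-\infty,c-\eps)$, then $\mu$ vanishes on $(-\infty,c)$, and so does $e_t*\mu$ when $t<\infty$. The mirror statement holds for right half-lines.
\end{lemma}

\subsection{Optimal Reproduction}
Let $0<D<D_{\max}$, and let $-s=-s(D)<0$ be the slope of a supporting line of $R$ at $D$. An optimal $Y$ in Eq.~\eqref{eq:RD} minimizes $I(X;Y)+sE\rho(X-Y)$ and has distortion exactly $D$. We recall the standard description of the minimizers \cite{Berger,Csiszar}. For a probability measure $Q$, let
\[
\Phi_s(Q)=-\int\log(k_s*Q)\,dP,\qquad
\Pi_Q(dx,dy)=\frac{k_s(x-y)}{(k_s*Q)(x)}\,P(dx)Q(dy).
\]
If $Y$ has law $Q$, then $I+sE\rho=\Phi_s(Q)+\KL(P_{XY}\|\Pi_Q)$, where $\KL$ denotes relative entropy. Under $\Pi_Q$, for any $Q$, we have $I+sE\rho\le\Phi_s(Q)$. Hence an optimal $Y$ has a law $Q$ that minimizes $\Phi_s$, and $P_{XY}=\Pi_Q$. Conversely, if $Q$ minimizes $\Phi_s$, then $\Pi_Q$ is optimal at its own distortion. For $D=0$, we put $s(0)=\infty$. The same argument then applies to pairs with $|X-Y|\le\eps$ a.s.\ and to $Q$ with $\Phi_\infty(Q)<\infty$, with the term $sE\rho$ omitted.

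Since $D_{\max}>0$, the interval $J$ is longer than $2\eps$. Suppose that $b=\sup J$ is finite and that $Q$ has mass to the right of $b-\eps$. Moving this mass to $b-\eps$ does not decrease $k_s*Q$ on $J$, and increases it on some interval $(b-2\eps,b-2\eps+\delta)\subset J$. This lowers $\Phi_s$. The left end is treated in the same way. For a minimizer, therefore,
\begin{equation}
[y-\eps,y+\eps]\subset J\quad\text{for all } y\in\supp Q. \label{eq:inside}
\end{equation}

Let $s<\infty$. By strict convexity of $-\log$, two minimizers give the same function $k_s*Q$ $P$-a.e., and hence on all of $J$. By Eq.~\eqref{eq:inside}, both functions continue as exponentials of rate $s$ beyond the ends of $J$, so they agree on $\R$. By Lemma~\ref{lem:supp}, the minimizers coincide. In particular, $s$ determines $D$. We have obtained the following.

\begin{lemma}\label{lem:opt}
For $0\le D<D_{\max}$, an optimal pair $(X,Y)$ has law $\Pi_Q$ with $s=s(D)$, where the law $Q$ of $Y$ satisfies Eq.~\eqref{eq:inside}. For $D>0$, this law is unique. The function $s(D)$ is strictly decreasing.
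\end{lemma}

\subsection{Condition for Successive Refinement}
Suppose that Eq.~\eqref{eq:SR} holds. Since $R(D_2)\le I(X;Y_2)\le I(X;Y_1,Y_2)$, both reproductions are optimal and $X-Y_2-Y_1$ is a Markov chain, as in \cite{EC}. Let $Q_i$ be the law of $Y_i$, let $K_y$ be the conditional law of $Y_2$ given $Y_1=y$, and put
\[
s=s(D_1)<t=s(D_2),\qquad w=\frac{k_t*Q_2}{k_s*Q_1}.
\]
The conditional law of $X$ given $Y_1=y$ can be computed directly or through $Y_2$. Comparing the results, we find a set $T\subset\supp Q_1$ with $Q_1(T)=1$ such that, for each $y\in T$, the measure $K_y$ is carried by $\supp Q_2$ and
\begin{equation}
w(x)\,k_s(x-y)=(k_t*K_y)(x) \label{eq:cond}
\end{equation}
for $P$-a.e.\ $x$. These $x$ are dense in $J$.

If $t<\infty$, Eq.~\eqref{eq:cond} holds on $J$ by continuity. Beyond each end of $J$, both sides are exponentials of rate $t$ by Eq.~\eqref{eq:inside}, so it holds on $\R$. If $t=\infty$, both sides are continuous off a countable set and vanish outside $J$, so it holds off a countable set. By linearity, every finitely supported signed measure $\nu$ on $T$ satisfies
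\begin{equation}
w\cdot(k_s*\nu)=k_t*\mu\ \ \text{a.e.},\qquad \mu=\sum_y\nu(\{y\})K_y,\qquad \mu(\R)=\nu(\R). \label{eq:lin}
\end{equation}
The set $T$ has at least two points because $I(X;Y_1)>0$.

\subsection{Impossibility of Three Layers}
We show that Eq.~\eqref{eq:cond} places opposite requirements on $Q_1$ and $Q_2$.

Any three points $y<y'<y''$ carry a unique signed measure $\nu$ with
\begin{equation}
\int e^{sz}\nu(dz)=\int e^{-sz}\nu(dz)=0,\qquad \nu(\R)=1, \label{eq:triple}
\end{equation}
since the matrix of this system is a rescaled Vandermonde matrix. None of the three weights is zero. The function $k_s*\nu$ vanishes outside $(y-\eps,y''+\eps)$. If the points belong to $T$, Lemma~\ref{lem:supp} shows that the measure $\mu$ in Eq.~\eqref{eq:lin} is carried by $[y,y'']$. Suppose also that $y''-y<2\eps$. Both kernels equal one on $[-\eps,\eps]$, so $k_s*\nu=k_t*\mu=1$ on $(y''-\eps,y+\eps)$. It follows that
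\begin{equation}
w=1\quad\text{a.e.\ on }(y''-\eps,\,y+\eps). \label{eq:wone}
\end{equation}

Now assume that $T$ contains $y_1<\dots<y_7$ with $y_7-y_1<2\eps$. Apply Eq.~\eqref{eq:wone} to the first three points and to the last three points. The two intervals overlap, so $w=1$ a.e.\ on $(y_3-\eps,y_5+\eps)$. For the measure $\nu$ of Eq.~\eqref{eq:triple} on $y_3,y_4,y_5$, Eq.~\eqref{eq:lin} then reads $k_s*\nu=k_t*\mu$ a.e.\ on $\R$. Integration gives $C_s=C_t$, which contradicts $s<t$. Hence $T$ has at most six points in any interval shorter than $2\eps$. In particular, $T$ is closed and equals $\supp Q_1$.

Next assume that the closed set $\supp Q_2$ has empty interior. Take $y<y'$ in $T$. There is a nonempty open interval
\[
U\subset\big(y-\eps,\ \min\{y+\eps,\,y'-\eps\}\big)\subset J
\]
that meets neither $\supp Q_2+\eps$ nor $\supp Q_2-\eps$. On $U$, the functions $k_t*K_y$, $k_t*K_{y'}$ and $k_t*Q_2$ are linear combinations of $1,e^{tx},e^{-tx}$, or constants if $t=\infty$. Eq.~\eqref{eq:cond} gives
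\[
k_t*K_y=w,\qquad k_t*K_{y'}=e^{s(x-y'+\eps)}\,(k_t*K_y)\qquad\text{a.e.\ on }U.
\]
For $0<s<t<\infty$, the exponents $s,s\pm t$ all differ from $0,\pm t$. Linear independence of exponentials forces $w=0$ a.e.\ on $U$, and the same conclusion is immediate for $t=\infty$. However, $k_t*Q_2>0$ on $U$. For $t=\infty$, this holds because the function is constant on $U$ and positive $P$-a.e. We have reached a contradiction.

By Lemma~\ref{lem:opt}, a positive distortion level has only one optimal reproduction law, and this law cannot meet both requirements. We arrive at the main theorem.

\begin{theorem}\label{thm:three}
Let $\eps>0$, and let the source have finite mean and an interval as its support. If $(D_1,D_2)$ is refinable, then the support of $Y_1$ has at most six points in every interval shorter than $2\eps$, and the support of $Y_2$ has nonempty interior. Consequently, there are no levels $0\le D_3<D_2<D_1<D_{\max}$ for which both $(D_1,D_2)$ and $(D_2,D_3)$ are refinable.
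\end{theorem}

The conclusion holds even if the two refinements are allowed to use different codes.

\subsection{Scarcity of Refinable Pairs}
Fix $D_2>0$. This fixes $t<\infty$, the law $Q_2$ and the function $r=k_t*Q_2$, which satisfies
\begin{equation}
r>0,\qquad |r'|\le tr\ \ \text{a.e.} \label{eq:lip}
\end{equation}
We assume that uncountably many $D_1$ make $(D_1,D_2)$ refinable and derive a contradiction. The corresponding slopes $s$ form an uncountable set $S$. Each of them gives a linear differential relation among the translates of $r$, and we will see that these relations are incompatible with Eq.~\eqref{eq:lip}.

\emph{1) Rational pieces.}
Let $s\in S$, and let $Q_1$ be its coarse law, whose support is locally finite by Theorem~\ref{thm:three}. If $Q_1$ has at least three atoms, take $\nu$ as in Eq.~\eqref{eq:triple} on three of them and put $c=0$. If it has two atoms, take $\nu$ on these with $\int e^{-sz}d\nu=0$ and $\int e^{sz}d\nu=\int e^{sz}dQ_1$, and put $c=1$. Let $y_-$ and $y_+$ be the smallest and largest atoms of $\nu$. The function
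\[
F=\frac{k_s*\nu}{k_s*Q_1}
\]
equals $0$ on $(-\infty,y_--\eps]$ and $c$ on $[y_++\eps,\infty)$. By Eq.~\eqref{eq:lin}, $rF=k_t*\mu$. Put $H=e_t*\mu$. Lemma~\ref{lem:supp}, applied to $\mu$ and to $\mu-cQ_2$, gives
\begin{equation}
H=0\ \text{ on }(-\infty,y_-],\qquad H=c\,e_t*Q_2\ \text{ on }[y_+,\infty). \label{eq:Hends}
\end{equation}

Choose an integer $N$ with $2N\eps\ge y_+-y_-$. Choose a nonempty open interval $U\subset(y_--\eps,y_-+\eps)$ with rational endpoints, lying to the left of $y-\eps$ for every other atom $y$ of $\nu$, such that none of the intervals $U+2n\eps$, $0\le n\le N$, meets $\supp Q_1\pm\eps$. There are only countably many choices of $(c,N,U)$. After passing to an uncountable subset of $S$, we may assume that they do not depend on $s$.

For $x\in U$, write $\xi=e^{sx}$. For each atom $y$ of $Q_1$ and $0\le n\le N$, the function $k_s(x+2n\eps-y)$ is a positive multiple of one of $1,\xi,\xi^{-1}$ on $U$. Therefore
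\[
F(x+2n\eps)=F_n(e^{sx})\qquad(x\in U)
\]
for a rational function $F_n$. Termwise comparison shows that $|F_n(\xi)|\le\max_y|\nu(\{y\})|/Q_1(\{y\})$ for all $\xi>0$. Thus $F_n$ has no pole in $[0,\infty]$. From $\int e^{-sz}d\nu=0$ and the choice of $U$, the first piece is
\begin{equation}
F_0(\xi)=\frac{\nu(\{y_-\})\,\xi\,(1-\xi/\xi_0)}{\alpha_2\xi^2+\alpha_1\xi+\alpha_0},\qquad \xi_0=e^{s(y_--\eps)},\quad \alpha_0,\alpha_2\ge0,\quad\alpha_1>0. \label{eq:F0}
\end{equation}
It is not constant, so it has a finite nonzero pole.

\emph{2) A differential relation.}
Let $\partial=d/dx$ act on distributions on $U$. Put $r_n(x)=r(x+2n\eps)$ and $H_n(x)=H(x+(2n-1)\eps)$. Differentiating $2rF=m_t*H$ yields
\[
2\partial\{r_nF_n(e^{sx})\}=(t+\partial)H_{n+1}-(t-\partial)H_n .
\]
Apply $(t+\partial)^n(t-\partial)^{N-n}$ and sum over $n$. The right side telescopes. With $b_n(\lambda)=\lambda(t+\lambda)^n(t-\lambda)^{N-n}$, we obtain
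\begin{equation}
\sum_{n=0}^N b_n(\partial)\{r_nF_n(e^{sx})\}=\Xi,\qquad \Xi=\tfrac12(t+\partial)^{N+1}H_{N+1}. \label{eq:ode}
\end{equation}
Here Eq.~\eqref{eq:Hends} shows that $H_0=0$ and that $\Xi$ does not depend on $s$.

Let $\mathbf r$ be the vector of distributions with entries $\partial^ir_n$ ($0\le n\le N$, $0\le i\le N+1$) and a last entry $\Xi$. Let $V_s(\xi)$ be the vector of rational functions with corresponding entries
\[
\frac1{i!}\,b_n^{(i)}\Big(s\xi\frac{d}{d\xi}\Big)F_n(\xi)
\]
and last entry $-1$. By the Leibniz rule, Eq.~\eqref{eq:ode} states that
\begin{equation}
V_s(e^{sx})\cdot\mathbf r=0\quad\text{on }U,\text{ for every }s\in S. \label{eq:orth}
\end{equation}

\emph{3) Separation of $x$ and $\xi$.}
Choose $s_1,\dots,s_d\in S$ such that the vectors $v_l=V_{s_l}(e^{s_lx})$ form a basis of the span of all the vectors $V_s(e^{sx})$ over the field of meromorphic functions of $x$. Since $S$ is uncountable, we can fix $s\in S$ outside the rational span of $s_1,\dots,s_d$. By linear independence of exponentials, $e^{sx}$ is transcendental over the field $\mathbf F=\mathbf C(e^{s_1x},\dots,e^{s_dx})$.

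Every minor of order $d+1$ of the matrix $(v_1,\dots,v_d,V_s(\xi))$ is a rational function of $\xi$ over $\mathbf F$ that vanishes at $\xi=e^{sx}$. It therefore vanishes identically. Shrink $U$ so that some minor of order $d$ of $(v_1,\dots,v_d)$ has no zero on $U$. By Cramer's rule, for each fixed $\xi>0$ the vector $V_s(\xi)$ is a combination of $v_1,\dots,v_d$ with coefficients smooth on $U$. Eq.~\eqref{eq:orth} now gives
\begin{equation}
V_s(\xi)\cdot\mathbf r=0\quad\text{on }U,\text{ for every fixed }\xi>0. \label{eq:free}
\end{equation}

\emph{4) The poles.}
Expand $F_n(\xi)=\sum_{j\ge0}a_{n,j}\xi^j$ at the origin. After pairing with a test function, Eq.~\eqref{eq:free} is an identity of rational functions of $\xi$. Its coefficient of $\xi^j$ gives
\[
\sum_{n=0}^N a_{n,j}\,b_n(sj+\partial)\,r_n=0\qquad(j\ge1).
\]
By partial fractions, $a_{n,j}=\sum_\zeta c_{n,\zeta}(sj)\zeta^{-j}$ for $j\ge1$, where $\zeta$ runs over the poles of $F_0,\dots,F_N$ and the $c_{n,\zeta}$ are polynomials. The sequences $j^i\zeta^{-j}$ are linearly independent. Hence, for each $\zeta$,
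\[
\sum_{n=0}^N c_{n,\zeta}(\lambda)\,b_n(\lambda+\partial)\,r_n=0
\]
identically in $\lambda$. Each coefficient of this polynomial in $\lambda$ is the zero distribution, so we may substitute the operator $-t-\partial$ for $\lambda$. Since $b_0(-t)\ne0$ and $b_n(-t)=0$ for $n\ge1$, the result is
\begin{equation}
c_{0,\zeta}(-t-\partial)\,r=0\quad\text{on }U. \label{eq:last}
\end{equation}

Let $\zeta$ be a pole of $F_0$. If it is simple, then $c_{0,\zeta}$ is a nonzero constant, and Eq.~\eqref{eq:last} gives $r=0$ on $U$. If it is double, Eq.~\eqref{eq:F0} shows that $\zeta<0$ and that $F_0$ is a nonzero multiple of
\[
\frac{\xi(\xi-\xi_0)}{(\xi-\zeta)^2}=\sum_{j\ge1}(\gamma j-1)\zeta^{-j}\xi^j,\qquad \gamma=1-\frac{\xi_0}{\zeta}>1 .
\]
Then Eq.~\eqref{eq:last} gives $r'=-(t+s/\gamma)r$ on $U$. Both cases contradict Eq.~\eqref{eq:lip}.

The set of refinable pairs with $D_2>0$ is relatively closed, so Fubini's theorem applies to it. We have proved the following theorem.

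\begin{theorem}\label{thm:count}
Under the assumptions of Theorem~\ref{thm:three}, for each $D_2>0$ there are at most countably many $D_1\in(D_2,D_{\max})$ such that $(D_1,D_2)$ is refinable. Refinement fails on an open subset of $\{0<D_2<D_1<D_{\max}\}$ of full Lebesgue measure.
\end{theorem}

\section{Sources with Two Optimal Layers}
Theorem~\ref{thm:count} might suggest that refinable pairs never occur. We now construct them. Fix $D_2>0$ and define $t$ by
\[
D_2=\int\rho\,g_t=\frac1{t(1+t\eps)}.
\]
We will solve Eq.~\eqref{eq:cond} for small $s$, with a coarse reproduction on two distant points.

\subsection{Deconvolution by $m_t$}
Let $\varphi$ be bounded and vanish outside $[-\eps,\eps]$. On functions on $[0,2\eps)$, define $Au(z)=\int_0^zu$ and $A^*u(z)=\int_z^{2\eps}u$. The Volterra operator $\Id+tA$ is invertible on $L^2$ and on $L^\infty$. Put
\[
W=(\Id+tA)^{-1}(\Id+tA^*),\qquad u_0=(\Id+tA)^{-1}\varphi(\cdot-\eps).
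\]
Define $\chi=0$ on $(-\infty,0)$ and $\chi(z+2n\eps)=((-W)^nu_0)(z)$ for $0\le z<2\eps$ and $n\ge0$. Checking one interval at a time shows that $m_t*\chi=\varphi$ a.e.

By Eq.~\eqref{eq:energy}, $W$ is an isometry for the Hilbert norm whose square is $\int u^2+\frac t2(\int u)^2$. If $Wu=u$, then $Au=A^*u$, and differentiation gives $u=0$. Von Neumann's mean ergodic theorem therefore yields $\|\sum_{j<n}W^ju_0\|_2=o(n)$. The operator $W-\Id=t(\Id+tA)^{-1}(A^*-A)$ is bounded from $L^2$ to $L^\infty$. Applying it to this sum gives $\|W^nu_0-u_0\|_\infty=o(n)$. This proves the following lemma.

\begin{lemma}\label{lem:deconv}
For every bounded measurable $\varphi$ vanishing outside $[-\eps,\eps]$, there is a locally bounded $\chi$ vanishing on $(-\infty,0)$ such that $m_t*\chi=\varphi$ a.e.\ and $\chi(z)=o(z)$ as $z\to\infty$.
\end{lemma}

Let $\chi_1$ and $\chi_2$ correspond to $\varphi_1=k_\infty$ and $\varphi_2(x)=\max\{\eps^2-x^2,0\}/(2\eps)$. Note that $m_t-\varphi_2''=(t+1/\eps)k_\infty$.

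\subsection{Construction of the Source}
Let $s\to0$ with $t$ and $\eps$ fixed. A check accent denotes reflection about the origin. Put
\[
y=1/s,\qquad \eta=e^{-2},\qquad \nu=\delta_y-\eta\delta_{-y},\qquad B=e_s*\nu,\qquad \psi=k_s*\nu .
\]
Then $\nu+\eta\check\nu=(1-\eta^2)\delta_y$. The function $B$ lies in $[0,1]$, vanishes on $(-\infty,-y]$, and equals $(1-\eta^2)e^{-s(z-y)}$ for $z\ge y$. The measure $B''=s^2B-2s\nu$ is carried by $[-y,\infty)$ and has total variation $O(s)$. By Lemma~\ref{lem:deconv},
\begin{equation}
\sup_{[-y,3y]}|\chi_i*B''|\le O(s)\sup_{[0,4/s]}|\chi_i|=o(1)\qquad(i=1,2). \label{eq:small}
\end{equation}

Define $H=B-(t-s)\chi_1*B$. It vanishes on $(-\infty,-y]$ and satisfies $m_t*H=m_s*B=2\psi$. With $\kappa=1/(1+t\eps)$, we have
\[
\chi_1*B=\eps\kappa\,(B-\chi_2*B'').
\]
Indeed, the difference of the two sides vanishes on a left half-line and is annihilated by $m_t$, so it is zero by Eq.~\eqref{eq:energy}. We also have $H''=B''-(t-s)\chi_1*B''$. Hence Eq.~\eqref{eq:small} gives, uniformly on $[-y,3y]$,
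\begin{equation}
H=\kappa B+o(1),\qquad \frac{t^2H-H''}{2t}=\frac st\,\nu+q(z)\,dz,\qquad q=\frac{B}{C_t}+o(1), \label{eq:q}
\end{equation}
where $q=0$ on $(-\infty,-y)$. Since $B+\eta\check B=(1-\eta^2)e_s(\cdot-y)\ge(1-\eta^2)\eta$ on $[-y,3y]$, for small $s$ we have
\begin{equation}
q+\eta\check q>0\ \text{ on }[-y,y],\qquad q>0\ \text{ on }(y,3y]. \label{eq:pos}
\end{equation}

We do not control the sign of $q$ farther to the right, so we replace its tail by one atom. Let $z_0=y+2\eps$, and let $\mu_0$ be the restriction of $(s/t)\nu+q\,dz$ to $(-\infty,z_0]$. By Eq.~\eqref{eq:factor}, $H-e_t*\mu_0$ is continuously differentiable and equals $ae^{t(z-z_0)}$ for $z\le z_0$, where
\[
2a=H(z_0)+H'(z_0)/t=\kappa(1-\eta^2)+o(1).
\]
The last step uses $H'(z_0)=o(1)$, which holds because $H=\kappa(1-\eta^2)+o(1)$ and $H''=o(1)$ on $[z_0,z_0+1]$. Since $\int_{-y}^yB=\{2(1-\eta)-(1-\eta^2)\}/s$, Eq.~\eqref{eq:q} also gives
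\[
M:=(1-\eta)\frac{C_s}{C_t}-\mu_0(\R)=\frac{1-\eta^2+o(1)}{sC_t}.
\]
Set
\[
z_1=z_0+\frac1t\log\frac Ma,\qquad \mu=\mu_0+M\delta_{z_1},\qquad f=k_t*\mu .
\]
For small $s$, we have $z_0<z_1<3y-2\eps$. The choice of $M$ gives $\int f=\int\psi$, and Eq.~\eqref{eq:pos} gives $\mu+\eta\check\mu\ge0$.

Consider $u=e_t*\mu-H$. By the choice of $z_1$, it vanishes on $(-\infty,z_0]$. On $[z_0,z_1]$, it solves $u''-t^2u=2tq>0$ with zero initial data, so it is nonnegative. On $[z_1,z_1+2\eps]$, it is at least $Me^{-2t\eps}-O(1)>0$. Since $2(f-\psi)=m_t*u$, we conclude that
\[
f=\psi\ \text{ on }(-\infty,y+\eps],\qquad f\ge\psi\ \text{ on }[y+\eps,z_1+\eps].
\]
Beyond $z_1+\eps$, the ratio $f/\psi$ is a positive multiple of $e^{-(t-s)x}$.

Let $w$ be the even function that equals $1$ on $[0,y+\eps]$ and $f/\psi$ on $[y+\eps,\infty)$. It is positive, bounded and continuous. Since $\psi=0$ on $(-\infty,-y-\eps]$, we have $f=w\psi$ on $\R$. The measures
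\[
K_y=\frac{C_t}{C_s(1-\eta^2)}\,(\mu+\eta\check\mu),\qquad K_{-y}=\check K_y
\]
are probability measures, and they satisfy
\begin{equation}
g_t*K_{\pm y}=w\,g_s(\cdot\mp y). \label{eq:solved}
\end{equation}

Let $Y_1$ have the uniform law $Q_1$ on $\{-y,y\}$, let $Y_2$ have conditional law $K_{Y_1}$, and let $X=Y_2+Z$, where $Z\sim g_t$ is independent of $(Y_1,Y_2)$. By Eq.~\eqref{eq:solved}, $X$ has density $p=w\cdot(g_s*Q_1)$, and $(X,Y_1)$ has law $\Pi_{Q_1}$ with parameter $s$.

\subsection{Optimality of Both Layers}
Let $h$ denote differential entropy. The fine layer has distortion $D_2$ and $I(X;Y_1,Y_2)=h(p)-h(g_t)$. This is the SLB at $D_2$ \cite{Watanabe}, so the fine layer is optimal.

For the coarse layer, $\int f=\int\psi$ means that $\int_{y+\eps}^\infty(w-1)e^{-sx}dx=0$. On this half-line, $w-1$ changes sign once, from nonnegative to negative. For every $v\in\R$, the function $e^{sx}g_s(x-v)$ is nondecreasing in $x$. It follows that
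\[
\int_{y+\eps}^\infty\{w(x)-1\}\,g_s(x-v)\,dx\le0 .
\]
Together with the mirror inequality, this shows $w*g_s\le1$. For any probability measure $Q$, Jensen's inequality now gives
\[
\Phi_s(Q_1)-\Phi_s(Q)\le\log\int p\,\frac{k_s*Q}{k_s*Q_1}=\log\int(w*g_s)\,dQ\le0 .
\]
Thus $Y_1$ is optimal at $D_1=E\rho(X-Y_1)$. Its rate is positive because the two densities in Eq.~\eqref{eq:solved} differ. Finally, $D_1>D_2$, because $v\mapsto E\rho(Z+v)$ is even and strictly convex and $Y_2\ne Y_1$ with positive probability. We obtain the following theorem.

\begin{theorem}\label{thm:example}
For every $\eps>0$ and $D_2>0$, there are a source with an even, positive, continuous density with exponential tails and a level $D_1\in(D_2,D_{\max})$ such that $(D_1,D_2)$ is refinable. Hence, among sources with finite mean whose support is an interval, the largest possible number of optimal layers of positive rate is exactly two.
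\end{theorem}

\section{Laplacian and Gaussian Sources}
Theorems~\ref{thm:three} and~\ref{thm:count} apply to both sources studied in \cite{Watanabe}. We now estimate how much rate they lose, beginning with a bound for any source with a density $p$ of finite differential entropy.

In this section, $0<s<t\le\infty$ are the parameters of the SLB $R_L$, defined by
\[
D_1=\frac1{s(1+s\eps)},\qquad D_2=\frac1{t(1+t\eps)}.
\]
Thus $R_L(D_1)=h(p)-h(g_s)$ and $R_L(D_2)=h(p)-h(g_t)$. The characteristic function of $g_s$ is \cite{Watanabe}
\[
G_s(\omega)=\frac{s^2}{s^2+\omega^2}\cdot\frac{\cos\omega\eps+(s/\omega)\sin\omega\eps}{1+s\eps}.
\]
Its zeros move with $s$. Let $\omega\in(\pi/(2\eps),\pi/\eps]$ be the first positive zero of $G_t$, so that $\tan\omega\eps=-\omega/t$. Then
\begin{equation}
\Gamma:=|G_s(\omega)|=\frac{s^2}{(s^2+\omega^2)(1+s\eps)}\cdot\frac{t-s}{\sqrt{t^2+\omega^2}}>0, \label{eq:Gamma}
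\end{equation}
where the last factor is $1$ for $t=\infty$. The number $\Gamma$ depends only on $D_1/\eps$ and $D_2/\eps$.

Let $Y_1,Y_2$ meet the distortion constraints, and write $R_1=I(X;Y_1)$ and $R_2=I(X;Y_1,Y_2)$, which we may assume finite. Since $h(g_s)=\log C_s+sD_1$, we have
\[
E\,\KL\big(P_{X|Y_1}\,\|\,g_s(\cdot-Y_1)\big)\le h(g_s)-h(X|Y_1)=R_1-R_L(D_1).
\]
In the same way, $E\,\KL(P_{X|Y_1,Y_2}\|g_t(\cdot-Y_2))\le R_2-R_L(D_2)$. The function $x\mapsto\cos\omega(x-Y_1)$ has mean $G_s(\omega)$ under $g_s(\cdot-Y_1)$ and mean $G_t(\omega)\cos\omega(Y_2-Y_1)=0$ under $g_t(\cdot-Y_2)$. Put $\beta=E\cos\omega(X-Y_1)$. The inequalities of Pinsker and Jensen give
\[
|\beta-G_s(\omega)|\le\sqrt{2\{R_1-R_L(D_1)\}},\qquad |\beta|\le\sqrt{2\{R_2-R_L(D_2)\}} .
\]
The left sides add up to at least $\Gamma$.

To pass from $R_L$ to $R$, we use the additive test channel $Y=X+Z$ with independent $Z\sim g_s$, as in \cite{Berger,Watanabe}. It gives
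\[
R(D_1)-R_L(D_1)\le h(X+Z)-h(X)=I(Z;X+Z)\le E\,\KL\big(p(\cdot-Z)\,\|\,p\big).
\]
For the Gaussian density of variance $\sigma^2$, the divergence for a shift $z$ is $z^2/(2\sigma^2)$. For the Laplacian density of variance $\sigma^2=2/\alpha^2$, it is $\alpha|z|+e^{-\alpha|z|}-1\le z^2/\sigma^2$. In both cases the gap is at most $v_s/\sigma^2$, where $v_s$ is the variance of $g_s$. The same argument applies at $D_2$. For fixed $D_i/\eps$, both $v_s$ and $v_t$ are proportional to $\eps^2$. Subadditivity of the square root completes the proof of the following theorem.

\begin{theorem}\label{thm:loss}
Let the source have finite mean and finite differential entropy, and let $D_1>D_2\ge0$. The rates of any two layers with distortions at most $D_1$ and $D_2$ satisfy
\[
\sqrt{R_1-R_L(D_1)}+\sqrt{R_2-R_L(D_2)}\ge\Gamma/\sqrt2 .
\]
For the Laplacian or Gaussian source of variance $\sigma^2$, the losses $L_i=R_i-R(D_i)$ satisfy
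\begin{equation}
\sqrt{L_1}+\sqrt{L_2}\ge\frac{\Gamma}{\sqrt2}-\frac{\sqrt{v_s}+\sqrt{v_t}}{\sigma}. \label{eq:loss}
\end{equation}
For these two sources, $\liminf(L_1+L_2)\ge\Gamma^2/4$ as $\eps\to0$ with $D_1/\eps$ and $D_2/\eps$ fixed.
\end{theorem}

In particular, the source with density $g_s*g_t$ attains the SLB at each of the two levels separately, but no layered code attains both. This is the opposite of the behavior under the squared and absolute errors \cite{TR}.

\section{Numerical Evaluation}
Consider $D_2=0$, which asks for a preview followed by a reconstruction within $\eps$ of the source. Then $\omega=\pi/\eps$, and Eq.~\eqref{eq:Gamma} gives the following values, rounded down.
\begin{center}
\begin{tabular}{c|cccc}
$s\eps$ & $1$ & $2$ & $4$ & $9$\\
$D_1/\eps$ & $1/2$ & $1/6$ & $1/20$ & $1/90$\\ \hline
$\Gamma$ & $0.045$ & $0.096$ & $0.123$ & $0.089$\\
$\Gamma^2/4$ (nats) & $0.0005$ & $0.0023$ & $0.0038$ & $0.0019$
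\end{tabular}
\end{center}
For $D_1=\eps/20$, we have $v_s=71\eps^2/120$ and $v_\infty=\eps^2/3$. The right side of Eq.~\eqref{eq:loss} then exceeds $0.087-1.35\,\eps/\sigma$, so this pair is not refinable for either source when $\eps\le0.06\,\sigma$. These lower bounds are small, but they persist as the resolution increases, whereas the Laplacian source has no loss at all for $\eps=0$.

\section{Conclusion}
Under the $\eps$-insensitive distortion measure, a source with finite mean whose support is an interval has at most two optimal layers of positive rate. Some such sources have two, but for each source this happens only on a null set of pairs of levels. The obstruction comes from the flat part of the loss, which forces a refinable reproduction to be discrete, while its refinement cannot be discrete.

We have not determined whether the null set in Theorem~\ref{thm:count} is empty for the Laplacian and Gaussian sources. We also do not claim that the number six in Theorem~\ref{thm:three} or the bound in Theorem~\ref{thm:loss} is best possible. Sources with disconnected support remain to be classified; the two-point source shows that they can behave differently.

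\end{document}
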